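# Sharp exact penalty orders for stable reformulations of multiobjective bilevel programming problems with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimality conditions and duality theorems for multiobjective bilevel problems with equilibrium constraints are often obtained by replacing the lower level with one inequality $R\le0$. We study all choices of $R$ that depend in a Lipschitz way on the lower level data, measured in the Hölder norm of order $r\in[0,2]$. We construct a $C^4$-open set of smooth biobjective problems on which no such $R$ gives an exact penalty $R^\theta$ with $\theta>1/(3-r)$. Conversely, for semialgebraic problems on compact sets, one such $R$ attains this exponent after almost every small perturbation of the lower level in an explicit finite-dimensional family. At solutions where the lower level constraints are inactive and the lower level objective has smoothness $\sigma\in(3,4]$, the exponent improves to $(\sigma-2)/(\sigma-r)$, which is sharp for rational $\sigma$. For $r<2$ we also obtain matching bounds on the local Lagrangian duality gap.

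**Keywords** Multiobjective bilevel programming · Equilibrium constraints · Exact penalty · Generic error bound · Convexificators · Duality gap

**Mathematics Subject Classification** 90C29 · 90C31 · 90C46 · 49J52

## 1 Introduction

In a multiobjective bilevel programming problem with equilibrium constraints, a leader minimizes several objectives subject to complementarity conditions and to the optimality of a follower. Su et al. (2021) replace the follower's optimality with the Lipschitz inequality $\Psi\le0$ of Gadhi and Dempe (2012). Under two constraint qualifications and $\partial^*$-convexity, they state a multiplier rule in terms of convexificators, together with Wolfe and Mond–Weir duality theorems. Under such convexity, a multiplier rule makes the new constraint an exact penalty.

For the value function constraint, exactness is the partial calmness of Ye and Zhu (1995), which is known to be restrictive (Henrion and Surowiec 2011; Mehlitz et al. 2021). Ye (2011) treats multiobjective problems by also imposing the follower's Karush–Kuhn–Tucker (KKT) conditions, and Ma et al. (2023) add second-order conditions. Ke et al. (2022) prove that the combined program is generically partially calm when there is one objective and one upper level variable.

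Fractional powers offer another remedy. Luo et al. (1996) obtain exactness with an unspecified exponent for subanalytic data, and Ye et al. (1997) use a square root under strong monotonicity. The explicit exponents of Li et al. (2018) for polynomial systems deteriorate with degree and dimension. Penalty methods such as those of Chen et al. (2024) assume a Hölder error bound.

These works concern particular reformulations. We ask how far the approach of Su et al. can be taken when $\Psi$ may be replaced with *any* function and exceptional problems may be discarded. Some restriction is necessary, since the distance to the unknown feasible set is always an exact penalty. We require stability: changing the follower's data by $\varepsilon$ in the Hölder norm of order $r$ should change the function by $O(\varepsilon)$. The best exponents attainable on a dense set of smooth problems, uniformly in the dimensions, are as follows.

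| Order of stability | All solutions | Solutions with inactive lower level constraints |
|---|---|---|
| $r=0$, e.g. $\Psi$ or the value function | $1/3$ | $1/2$ |
| $r=1$, e.g. KKT or combined residuals | $1/2$ | $2/3$ |
| any $r\in[0,2]$ | $1/(3-r)$ | $2/(4-r)$ |

Thus a reformulation that is exact with exponent one on a dense set of biobjective problems must be sensitive to two derivatives of the follower's data, and two suffice. To our knowledge, neither the obstruction for all stable reformulations nor these formulas have appeared before.

Section 2 gives the definitions. Section 3 proves the obstruction and the matching optimality conditions. Section 4 treats duality.

## 2 Preliminaries and definitions

Let $X\subset\mathbb R^{q_1}$ be compact and semialgebraic, and let $\Theta\subset\mathbb R^{q_2}$ be a closed ball. All functions are continuous and defined on the whole space. We write $w=(x,y)$. The letters $c,C$ denote positive constants that may change from line to line.

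The *lower level data* are $u=(f,k_1,\dots,k_l)$ with $l\ge1$. Put $\kappa=\max_i k_i$ and
$$Y_u(x)=\{z\in\Theta:\kappa(x,z)\le0\},\qquad S_u(x)=\operatorname{argmin}\{f(x,z):z\in Y_u(x)\}.$$
As in Su et al. (2021), $\Theta$ serves only to enclose the follower's feasible sets. We express this by the assumption
$$\kappa>0\quad\text{on }X\times\operatorname{bd}\Theta.\tag{A}$$
The upper level constraints define
$$\Omega=\{w\in X\times\Theta: g(w)\le0,\ h(w)=0,\ G(w)\ge0,\ H(w)\ge0,\ G(w)^TH(w)=0\}.$$
For a locally Lipschitz $F=(F_1,\dots,F_q)$, we consider
$$\text{Minimize } F(w)\quad\text{subject to}\quad w\in K_u:=\{(x,y)\in\Omega:y\in S_u(x)\}.\tag{MBPP}$$
Given $\bar w\in K_u$, set
$$E(w)=\max_i\,\bigl(F_i(w)-F_i(\bar w)\bigr).$$
The point $\bar w$ is a *local weakly efficient solution* if $E\ge0$ on $K_u$ near $\bar w$.

The Gadhi–Dempe function is
$$\Psi(x,y)=\max_{z\in\Theta}\psi(x,y,z),\qquad \psi(x,y,z)=\min\{f(x,y)-f(x,z),\,-\kappa(x,z)\}.$$
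For $y\in Y_u(x)$, this agrees with the usual definition through the signed distance of $k(x,z)$ to $\mathbb R^l_-$.

For continuous $\eta:\mathbb R^{q_2}\to\mathbb R$, let $[\eta]_\alpha$ be the $\alpha$-Hölder seminorm, and define
$$N_r(\eta)=\begin{cases}\sup|\eta|,&r=0,\\ \sup|\eta|+[\eta]_r,&0<r\le1,\\ \sup|\eta|+\sup|\nabla\eta|+[\nabla\eta]_{r-1},&1<r\le2.\end{cases}$$
The value is $+\infty$ if $\eta$ lacks the required regularity. For vector functions we take the maximum over the components. The distance between two sets of data is
$$\|u-u'\|_r=\sup_{x\in X}\ \inf\{N_r(\eta):\eta=u(x,\cdot)-u'(x,\cdot)\text{ on }\Theta\}.$$

**Definition 1** A *merit rule of order $r$* on a class $\mathcal U$ of lower level data assigns to each $u\in\mathcal U$ a function $R_u:X\times\Theta\to[0,\infty)$ such that:

- (R1) $R_u(x,y)=0$ whenever $y\in S_u(x)$;
- (R2) for each $u\in\mathcal U$ there is $L$ such that $\sup|R_u-R_{u'}|\le L\|u-u'\|_r$ for all $u'\in\mathcal U$ with $\|u-u'\|_r$ sufficiently small.

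**Example 1** The function $\max\{\Psi,\kappa,0\}$ is a merit rule of order $0$ on all data. Next, fix smooth constraints $k$ with nonempty feasible sets satisfying the Mangasarian–Fromovitz condition, and let $f$ range over $C^1$. The value function residual $|f(x,y)-\min_{Y_u(x)}f(x,\cdot)|$ has order $0$. The KKT residual
$$\inf_{\mu\ge0}\Bigl(\bigl|\nabla_yf+\textstyle\sum_i\mu_i\nabla_yk_i\bigr|+\sum_i\mu_i|k_i|\Bigr)$$
has order $1$, as does the sum of these residuals.

**Definition 2** The function $R_u$ is *$\theta$-exact* at $\bar w\in K_u$ if there is $\lambda\ge0$ such that
$$E(w)+\lambda R_u(w)^\theta\ge0\quad\text{for all }w\in\Omega\text{ near }\bar w.$$

The next definition borrows the idea of backward error from numerical analysis.

**Definition 3** For $r\in[0,2]$, let
$$\Psi_r(u;x,y)=\min\bigl\{1,\ \inf\{N_r(\eta): y\in S_{u+\eta}(x)\}\bigr\},$$
where $\eta:\mathbb R^{q_2}\to\mathbb R^{1+l}$ depends only on the follower's variable.

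**Proposition 1** *The function $\Psi_r$ is a merit rule of order $r$ on all data, with $L=1$. Moreover, for $y\in Y_u(x)$,*
$$\min\{1,\Psi(x,y)/2\}\le\Psi_0(u;x,y)\le\Psi(x,y).$$

**Proof** Property (R1) is clear. Property (R2) follows from the triangle inequality, because $S_u(x)$ depends only on the restriction of $u(x,\cdot)$ to $\Theta$.

Suppose $y\in S_{u+\eta}(x)$. A point $z\in\Theta$ with $\psi(x,y,z)>2N_0(\eta)$ would be feasible for $u+\eta$ and strictly better than $y$. This proves the first inequality.

For the second, take $\varepsilon>\Psi(x,y)\ge0$ and let every component of $\eta$ be
$$z\mapsto\min\{\varepsilon,\ \max\{\psi(x,y,z),0\}+|z-y|\}.$$
This function vanishes at $y$ and exceeds $\psi(x,y,z)$ on $\Theta\setminus\{y\}$. Hence, for the data $u+\eta$, the point $y$ is feasible and every other point of $\Theta$ is infeasible or worse. $\square$

We use standard facts about semialgebraic sets and the following special case of a theorem that builds on Ioffe (2008).

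**Proposition 2** (Daniilidis and Pang 2011) *Let a semialgebraic set-valued map on an open semialgebraic subset of a Euclidean space have nonempty closed values in a fixed compact set. Then, outside a set of measure zero, it is locally Lipschitz for the Hausdorff distance.*

## 3 Optimality conditions

Throughout, we write
$$\theta(r,\sigma)=\frac{\sigma-2}{\sigma-r},\qquad 0\le r\le2,\quad 3\le\sigma\le4.$$

### 3.1 An obstruction for all merit rules

Take $X=[-1,1]^4$, $\Theta=[-2,2]$, $G=x_3$ and $H=x_4$, with no constraints $g,h$. Consider two polynomial problems:
$$\begin{aligned}(\mathrm P_3):\quad&f=z^3+x_1z^2+x_2z,\qquad k=(-z,\ z-1),\\&F=(2x_1+x_2+5y,\ -2x_1+x_2-6y)+(x_3+x_4)(1,1);\\[4pt](\mathrm P_4):\quad&f=z^4+x_1z^2+x_2z,\qquad k=(-1-z,\ z-1),\\&F=(x_1+7y,\ x_1-7y)+(x_3+x_4)(1,1).\end{aligned}$$

**Theorem 1** (Obstruction) *Let $\sigma\in\{3,4\}$. There is $\delta>0$ such that every problem whose $C^\infty$ data $(F,G,H,f,k)$ lie within $\delta$ of those of $(\mathrm P_\sigma)$ in $C^4(X\times\Theta)$ satisfies (A) and has the following properties.*

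*(i) There is $\bar w\in K_u$ with $E>0$ on $K_u\setminus\{\bar w\}$ near $\bar w$. If $\sigma=4$, then $\kappa(\bar w)<0$.*

*(ii) For small $s>0$ there are points $w(s)\in\Omega$, tending to $\bar w$ as $s\downarrow0$, with*
$$\kappa(w(s))<0,\qquad G(w(s))=H(w(s))=0,\qquad E(w(s))\le-\tfrac12s^{\sigma-2}.$$

*(iii) Let $R$ be any merit rule of order $r\in[0,2]$ on a class containing all $(f+\eta,k)$ with $\eta\in C_c^\infty(\mathbb R)$. Then $R_u(w(s))=O(s^{\sigma-r})$.*

*Consequently, $R_u$ is not $\theta$-exact at $\bar w$ for any $\theta>\theta(r,\sigma)$.*

**Proof** *Step 1: coordinates.* Define $\Phi(w)=\xi\in\mathbb R^5$ by
$$\xi_1=\tfrac12f_{zz},\quad\xi_2=f_z,\quad\xi_3=G,\quad\xi_4=H,\quad\xi_5=\begin{cases}-k_1,&\sigma=3,\\ \frac1{24}f_{zzz},&\sigma=4,\end{cases}$$
all evaluated at $w$. For the unperturbed data, $\Phi(0)=0$. The derivative at $0$ is $w\mapsto(x_1+3y,x_2,x_3,x_4,y)$ if $\sigma=3$, and the identity if $\sigma=4$.

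By the inverse function theorem, the perturbed $\Phi$ has a zero $\bar w$ at which it is a local diffeomorphism, and $\bar w\to0$ as $\delta\to0$. Thus
$$F(w)-F(\bar w)=\Lambda\xi+o(|\xi|),$$
where $\Lambda\to\Lambda_0$ as $\delta\to0$, and
$$\Lambda_0\xi=(\xi_3+\xi_4)(1,1)+\begin{cases}(2\xi_1+\xi_2-\xi_5,\ -2\xi_1+\xi_2),&\sigma=3,\\(\xi_1+7\xi_5,\ \xi_1-7\xi_5),&\sigma=4.\end{cases}$$

Take $\delta$ so small that (A) holds and that $\partial_z^\sigma f/\sigma!$, $-\partial_zk_1$ and $\partial_zk_2$ lie in $[0.9,1.1]$ on $X\times\Theta$. Then $Y_u(x)$ is an interval whose left endpoint $\ell(x)$ is the zero of $k_1(x,\cdot)$. Near $\bar w$ the constraint $k_2$ is inactive, and so is $k_1$ if $\sigma=4$. If $\sigma=3$, then $\bar y=\ell(\bar x)$.

In both cases, Taylor's formula gives
$$f(\bar x,z)-f(\bar x,\bar y)\ge0.9\,|z-\bar y|^\sigma\qquad(z\in Y_u(\bar x)).$$
Hence $\bar w\in K_u$.

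*Step 2: efficiency.* Let $w\in K_u$ be near $\bar w$, so that $\xi_3,\xi_4\ge0$.

Suppose $\sigma=3$. If $\xi_5=0$, then $y=\ell(x)$, and optimality gives $\xi_2\ge0$. If $\xi_5>0$, then $\xi_2=0$, and comparison with $\ell=\ell(x)$ gives
$$0\le f(x,\ell)-f(x,y)\le\xi_1(y-\ell)^2-0.9\,(y-\ell)^3.$$
Since $y-\ell\ge\xi_5/1.1$, we get $\xi_1\ge\frac34\xi_5$. So $\xi$ lies in the closed cone
$$Q=\{\xi_3,\xi_4\ge0\}\cap\bigl(\{\xi_5=0\le\xi_2\}\cup\{\xi_2=0\le3\xi_5\le4\xi_1\}\bigr).$$
On its first piece, $\max_i(\Lambda_0\xi)_i=2|\xi_1|+\xi_2+\xi_3+\xi_4$. On its second piece, $(\Lambda_0\xi)_1\ge\frac23\xi_1+\xi_3+\xi_4$.

Suppose $\sigma=4$. The first- and second-order necessary conditions place $\xi$ in
$$Q=\{\xi_2=0,\ \xi_1,\xi_3,\xi_4\ge0\},$$
where $\max_i(\Lambda_0\xi)_i=\xi_1+7|\xi_5|+\xi_3+\xi_4$.

In either case, $\max_i(\Lambda_0\xi)_i$ is positive on the unit vectors of $Q$. These form a compact set independent of the perturbation. For small $\delta$ we therefore have $\max_i(\Lambda\xi)_i\ge c|\xi|$ on $Q$, which proves (i).

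*Step 3: the curve.* Define $w(s)=(x(s),y(s))$ by
$$\Phi(w(s))=\begin{cases}(s,0,0,0,4s),&\sigma=3,\\(-s^2,0,0,0,0),&\sigma=4.\end{cases}$$
The images of these vectors under $\Lambda_0$ are $(-2s,-2s)$ and $(-s^2,-s^2)$. This gives (ii), after choosing first $\delta$ and then $s$ small.

*Step 4: a small change makes $y(s)$ optimal.* Fix a nonnegative $\chi\in C_c^\infty(\mathbb R)$ with $\chi(\zeta)=6\zeta^2$ for $|\zeta|\le5$, and set
$$\eta_s(z)=s^\sigma\chi\bigl((z-y(s))/s\bigr).\tag{3.1}$$
By scaling, $N_r(\eta_s)\le Cs^{\sigma-r}$ for $s\le1$. For feasible $z\ne y(s)$, write $t=z-y(s)$ and $D=f(x(s),z)-f(x(s),y(s))$.

If $\sigma=3$, then $t\ge-4s/0.9>-5s$, and $D=st^2+\gamma t^3$ for some $\gamma\in[0.9,1.1]$. For $t>0$ we have $D>0$. For $t<0$ we have $D+\eta_s(z)\ge(1-5.5+6)st^2>0$.

If $\sigma=4$, then $D\ge-s^2t^2+0.9t^4$. For $|t|>5s$ we have $D>0$. For $|t|\le5s$ we have $D+\eta_s(z)\ge5s^2t^2>0$.

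Since $\eta_s\ge0$ and $\eta_s(y(s))=0$, the point $y(s)$ is the unique lower level solution at $x(s)$ for the data $(f+\eta_s,k)$. Now (R1) and (R2) give (iii). Finally,
$$E(w(s))+\lambda R_u(w(s))^\theta\le-\tfrac12s^{\sigma-2}+C\lambda s^{\theta(\sigma-r)},$$
which is negative for small $s$ when $\theta>\theta(r,\sigma)$. $\square$

**Remark 1** For $\sigma=3$ we have $f_z=0<f_{zz}$ at $w(s)$, and the lower level KKT multipliers vanish at both $w(s)$ and $\bar w$. The obstruction therefore persists when the follower's feasibility, KKT and second-order conditions are kept as hard constraints.

The same proof works without $x_3,x_4$ and the equilibrium constraint. It also works for any $q\ge2$, by repeating an objective. We claim no sharpness for $q=1$.

### 3.2 Attaining the exponents

Let $\Pi$ be the space of polynomials $t|z|^2+\langle a,z\rangle+b$. For $p=(v,\pi)\in\mathbb R^{q_2}\times\Pi^{1+l}$, define
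$$u_p(x,z)=u(x,z+v)+\pi(z).$$
The upper level is not perturbed. Let $P$ be the set of $p$ for which $u_p$ satisfies (A). It is open, and it contains $0$ if $u$ satisfies (A). We write $f_p,\kappa_p,S_p,K_p$ for the objects associated with $u_p$.

For $3<\sigma\le4$, we consider the following condition at a point $\bar w\in X\times\Theta$.

$(\mathrm I_\sigma)$ We have $\kappa_p(\bar w)<0$. Near $\bar w$, the function $f_p$ has bounded $z$-derivatives up to order three, and the third derivatives are $(\sigma-3)$-Hölder in $z$, uniformly in $x$.

The improvement under $(\mathrm I_\sigma)$ rests on an inequality for almost nonnegative functions. For $\sigma=4$ it is a variant of the estimates behind the sum-of-squares decomposition of Fefferman and Phong (1978), from which we take the choice of scale.

**Proposition 3** *Let $3\le\sigma\le4$, $0<\rho\le1$ and $\tau=\rho^{\sigma-2}$. Suppose that, for real numbers $a_1,a_2,a_3$ with $|a_2|\le1$, a function $\varphi$ satisfies*
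$$\varphi(t)\ge-\rho^\sigma,\qquad|\varphi(t)-a_1t-a_2t^2-a_3t^3|\le|t|^\sigma\qquad(|t|\le1).$$
*Then $|a_1|\le15\tau$, and $\varphi(t)-a_1t\ge-364\,\tau t^2$ for $|t|\le1$.*

**Proof** Applying the hypotheses at $\pm t$ gives
$$|a_1t+a_3t^3|\le\rho^\sigma+a_2t^2+t^\sigma\qquad(0<t\le1).\tag{3.2}$$
Taking $t=\rho$ shows that $a_2\ge-2\tau$. Put $\beta=\max\{a_2,\tau\}$ and $T=\beta^{1/(\sigma-2)}\in[\rho,1]$.

At $t=T$ and $t=T/2$, inequality (3.2) yields
$$|a_1+a_3T^2|\le3\beta T,\qquad|a_1+a_3T^2/4|\le6\beta T.$$
Hence $|a_3|\le12\beta/T$. At $t_0=(\rho^\sigma/\beta)^{1/2}\le\rho$, it yields
$$|a_1|\le3\beta t_0+|a_3|t_0^2\le15\beta t_0=15\,\tau T(\rho/T)^{(4-\sigma)/2}\le15\tau T.$$
The last step uses $\sigma\le4$. This proves the first assertion.

If $|t|\le T/13$, then $|a_3t|+|t|^{\sigma-2}\le\beta$ because $\sigma\ge3$. Therefore
$$\varphi(t)-a_1t\ge(a_2-\beta)t^2\ge-3\tau t^2.$$
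If $|t|\ge T/13$, then
$$\varphi(t)-a_1t\ge-\tau T^2-15\tau T|t|\ge-(169+195)\tau t^2.\qquad\square$$

We also need an observation on translations. Let $U=(U_0,\dots,U_l)$ be lower level data at a fixed $x$, and let $\hat v\in\mathbb R^{q_2}$.

(T) *Suppose $\max_{i\ge1}U_i>0$ within distance $|\hat v|$ of $\operatorname{bd}\Theta$. If $z_*$ is optimal for $U$, then $z_*-\hat v$ is optimal for $U(\cdot+\hat v)$.*

Indeed, $\Theta$ and $\Theta+\hat v$ then contain the same points satisfying the constraints.

The next proposition replaces an arbitrary perturbation with one from our finite-dimensional family. Its second step is a quadratic variational argument of the kind used by Borwein and Preiss (1987).

**Proposition 4** *Fix $p\in P$ and $r\in[0,2]$. Suppose that either:*

*(a) $\sigma=3$ and $W=X\times\Theta$; or*

*(b) $3<\sigma\le4$, condition $(\mathrm I_\sigma)$ holds at $\bar w$, and $W$ is a sufficiently small neighborhood of $\bar w$ in $X\times\Theta$.*

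*Then there are $C$ and $\varepsilon_0\in(0,1)$ with the following property. If $w\in W$ and $\Psi_r(u_p;w)<\varepsilon\le\varepsilon_0$, then some $p'\in P$ satisfies*
$$y\in S_{p'}(x),\qquad|p'-p|\le C\varepsilon^{\theta(r,\sigma)}.$$

**Proof** Put $\rho=\varepsilon^{1/(\sigma-r)}$ and $\tau=\rho^{\sigma-2}=\varepsilon^{\theta(r,\sigma)}\ge\varepsilon$. Considering $t\le\rho$ and $t\ge\rho$ separately gives
$$\varepsilon t^r\le\rho^\sigma+\tau t^2\qquad(t\ge0).\tag{3.3}$$

*Step 1: reduction to an approximate minimum.* Choose $\eta$ with $N_r(\eta)<\varepsilon$ and $y\in S_{u_p+\eta}(x)$. Index the components by $i=0,\dots,l$. Let $A_i$ be the Taylor polynomial of $\eta_i$ at $y$, of degree zero if $r\le1$ and degree one otherwise. Its coefficients are $O(\varepsilon)$, and $|\eta_i(z)-A_i(z)|\le2\varepsilon|z-y|^r$. Define
$$U_i(z)=(u_p)_i(x,z)+A_i(z)+2\tau|z-y|^2,$$
$$M(z)=\max\{U_0(z)-U_0(y),\,U_1(z),\dots,U_l(z)\}.$$
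The functions $U_i$ and $(u_p)_i(x,\cdot)+\eta_i$ agree at $y$. By (3.3), we also have $U_i\ge(u_p)_i(x,\cdot)+\eta_i-2\rho^\sigma$ everywhere. The optimality of $y$ therefore gives
$$M(y)=0,\qquad M\ge-2\rho^\sigma\ \text{ on }\Theta.\tag{3.4}$$

We shall find $z_*\in\Theta$ and $m\in\Pi$, with $|z_*-y|\le C\tau$ and the coefficients of $m$ bounded by $C\tau$, such that
$$(M+m)(z_*)=0,\qquad M+m>0\ \text{ on }\Theta\setminus\{z_*\}.\tag{3.5}$$

This suffices. For the data $(U_i+m)_i$, the point $z_*$ is feasible and has objective value at most $U_0(y)$. Every other feasible point has value greater than $U_0(y)$. Thus $z_*\in S_{p''}(x)$ for some $p''$ with $|p''-p|\le C\tau$.

For small $\varepsilon_0$, assumption (A) and compactness allow us to apply (T) with $\hat v=z_*-y$. Since $\Pi$ is invariant under translations, the translated data equal $u_{p'}$ for some $p'\in P$ with $|p'-p|\le C\tau$. By (T), $y\in S_{p'}(x)$.

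*Step 2: case (a).* Here $\tau=\rho$. Let $z_*$ minimize $M(z)+\tau|z-y|^2$ on $\Theta$, with value $\mu$. By (3.4),
$$-2\tau^3\le\mu\le0,\qquad|z_*-y|^2\le2\tau^2.$$
Then $m(z)=\tau|z-y|^2+\tau|z-z_*|^2-\mu$ satisfies (3.5).

*Step 3: case (b).* By (A), $\bar y\in\operatorname{int}\Theta$. Choose $W$ and $d>0$ so that, for all $w\in W$, the closed ball $B(y,d)$ lies in $\Theta$, and both $\kappa_p(x,\cdot)\le-c$ and the bounds in $(\mathrm I_\sigma)$ hold on it.

For small $\varepsilon_0$, we have $U_i<-2\rho^\sigma$ on this ball for $i\ge1$. By (3.4), it follows that $U_0-U_0(y)\ge-2\rho^\sigma$ there. For a sufficiently large constant $L$ and every unit vector $e$, Proposition 3 applies to
$$\varphi(t)=\bigl(U_0(y+tde)-U_0(y)\bigr)/L.$$
With $a=\nabla U_0(y)$, we obtain
$$|a|\le C_1\tau,\qquad U_0(z)-U_0(y)-\langle a,z-y\rangle\ge-C_1\tau|z-y|^2\quad(z\in B(y,d)),$$
where $C_1$ is independent of $w$ and $\varepsilon$.

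Take $z_*=y$ and $m(z)=-\langle a,z-y\rangle+C_2\tau|z-y|^2$, where $C_2>\max\{C_1,\ 2/d^2+C_1/d\}$. On the ball, $M+m\ge(C_2-C_1)\tau|z-y|^2$. On the rest of $\Theta$, (3.4) gives
$$M+m\ge\tau\bigl(-2-C_1|z-y|+C_2|z-y|^2\bigr)>0.$$
So (3.5) holds. $\square$

**Theorem 2** (Generic necessary optimality condition) *Suppose that $u$ and $\Omega$ are semialgebraic and that (A) holds. Then, for almost every $p\in P$, either $K_p=\emptyset$ or the following statements hold for every $r\in[0,2]$.*

*(i) There is $C$ such that $\operatorname{dist}(w,K_p)\le C\,\Psi_r(u_p;w)^{1/(3-r)}$ for all $w\in\Omega$.*

*(ii) If $(\mathrm I_\sigma)$ holds at $\bar w\in K_p$, the same bound holds on $\Omega$ near $\bar w$ with exponent $\theta(r,\sigma)$.*

*(iii) For every $q$ and every locally Lipschitz $F$, the function $\Psi_r(u_p;\cdot)$ is $1/(3-r)$-exact at each local weakly efficient solution. It is $\theta(r,\sigma)$-exact at those satisfying $(\mathrm I_\sigma)$.*

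**Proof** By the Tarski–Seidenberg theorem, the map $p\mapsto\operatorname{cl}K_p$ on $P$ is semialgebraic, and so is its domain. The boundary of the domain has measure zero. Apply Proposition 2 on the interior of the domain. For almost every $p$ with $K_p\ne\emptyset$, we obtain
$$\operatorname{dist}(w,K_p)\le C|p'-p|\qquad\text{for all }p'\text{ near }p\text{ and all }w\in K_{p'}.\tag{3.6}$$
Fix such a $p$.

Let $w\in\Omega\cap W$ and $\Psi_r(u_p;w)<\varepsilon\le\varepsilon_0$, as in Proposition 4. Then $w\in K_{p'}$ with $|p'-p|\le C\varepsilon^{\theta(r,\sigma)}$. After decreasing $\varepsilon_0$, we may apply (3.6). Letting $\varepsilon\downarrow\Psi_r(u_p;w)$ gives the required bound. Where $\Psi_r\ge\varepsilon_0$, the bound follows from the boundedness of $\Omega$. This proves (i) and (ii).

For (iii), let $w\in\Omega$ be near a local weakly efficient solution $\bar w$, and let $w'$ be a nearest point to $w$ in $\operatorname{cl}K_p$. Since $|w'-\bar w|\le2|w-\bar w|$, continuity gives $E(w')\ge0$. As $E$ is locally Lipschitz, $E(w)\ge-C\operatorname{dist}(w,K_p)$. Now apply (i) or (ii). $\square$

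Theorem 1 shows that the exponents for $\sigma=3$ and $\sigma=4$ are sharp. The next example covers the intermediate rational values.

**Example 2** Let $\sigma\in(3,4)$ be rational, and replace $z^4$ with $|z|^\sigma$ in $(\mathrm P_4)$. The data remain semialgebraic. For every small $p$, writing $\zeta=z+v$, we have
$$f_p(x,z)=|\zeta|^\sigma+(x_1-\bar x_1)\zeta^2+(x_2-\bar x_2)\zeta+\text{const}$$
for suitable small $\bar x_1,\bar x_2$. The point $\bar w=(\bar x_1,\bar x_2,0,0,-v)$ is feasible and satisfies $(\mathrm I_\sigma)$.

At nearby feasible points, the second-order necessary condition gives
$$x_1-\bar x_1\ge-\tfrac12\sigma(\sigma-1)|y-\bar y|^{\sigma-2}\ge-6|y-\bar y|.$$
Hence $E\ge0$ there, and $\bar w$ is a local weakly efficient solution.

Obtain $w(s)$ from $\bar w$ by decreasing $x_1$ by $s^{\sigma-2}$. Then $E(w(s))=-s^{\sigma-2}$. The perturbation (3.1) makes $\bar y$ optimal, because
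$$|\zeta|^\sigma-s^{\sigma-2}\zeta^2+s^\sigma\chi(\zeta/s)>0\qquad(\zeta\ne0).$$
Thus every merit rule as in Theorem 1(iii) is $O(s^{\sigma-r})$ at $w(s)$. For every small $p$, no such rule is $\theta$-exact at $\bar w$ with $\theta>\theta(r,\sigma)$.

**Corollary 1** *Fix $r\in[0,2]$, the dimensions, $X$ and $\Theta$. Among smooth problems satisfying (A), there is a $C^\infty$-dense set on which $\Psi_r$ is $1/(3-r)$-exact at all local weakly efficient solutions, and $2/(4-r)$-exact at those with $\kappa<0$. In the setting of Theorem 1, neither exponent can be increased for any merit rule of order $r$ on smooth data.*

**Proof** Approximate the data by polynomials and apply Theorem 2 with $p$ arbitrarily small. For the last assertion, a dense set meets both open sets of Theorem 1. $\square$

**Remark 2** By Proposition 1, when $k\le0$ is kept as a constraint, the function $\Psi$ used by Su et al. (2021) attains the exponents $1/3$ and $1/2$ of Corollary 1. In this sense it is optimal among all merit rules of order zero.

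At $r=2$ we obtain a multiplier rule without convexity assumptions or constraint qualifications. Let $\partial$ denote the Clarke subdifferential, which is a bounded upper semi-regular convexificator of a locally Lipschitz function. Let $N(\Omega,\cdot)$ denote the limiting normal cone.

**Corollary 2** *In Theorem 2, assume also that $u$ is of class $C^3$. For almost every $p\in P$ and every local weakly efficient solution $\bar w$, the function $\Psi_2=\Psi_2(u_p;\cdot)$ is Lipschitz near $\bar w$. Moreover, there are $\lambda\ge0$ and $\alpha\in\mathbb R^q_+$ with $\sum_i\alpha_i=1$ such that*
$$0\in\sum_i\alpha_i\,\partial F_i(\bar w)+\lambda\,\partial\Psi_2(\bar w)+N(\Omega,\bar w).$$

**Proof** Definition 3 makes sense for all $x$ near $\bar x$. Choose $\varepsilon_1\in(0,1)$ such that $\kappa_p>\varepsilon_1$ on a neighborhood of $\{\bar x\}\times\operatorname{bd}\Theta$. Fix a smooth compactly supported function $\omega$ equal to one on $\Theta$.

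Let $w,w'$ be near $\bar w$, and suppose $y\in S_{u_p+\eta}(x)$ with $N_2(\eta)<\varepsilon_1$. Put $\hat v=y-y'$ and
$$\eta'(z)=\eta(z+\hat v)+\omega(z)\bigl(u_p(x,z+\hat v)-u_p(x',z)\bigr).$$
By (T), $y'\in S_{u_p+\eta'}(x')$. Since $u_p$ is $C^3$, we have $N_2(\eta')\le N_2(\eta)+C|w-w'|$. It follows that $\min\{\Psi_2,\varepsilon_1\}$ is Lipschitz near $\bar w$. As $\Psi_2(\bar w)=0$, so is $\Psi_2$.

By Theorem 2, $\bar w$ locally minimizes $E+\lambda\Psi_2$ on $\Omega$ for some $\lambda\ge0$. Fermat's rule and the sum and maximum rules give the inclusion (Clarke 1983; Rockafellar and Wets 1998). $\square$

## 4 Applications to duality

The Wolfe duality of Su et al. (2021) adds the same multiplier terms to each objective. Under their convexity assumptions, dual feasible points minimize the weighted Lagrangian. Without convexity, we measure directly how far the Lagrangian can fall below the primal value.

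For a local weakly efficient solution $\bar w$ and a closed ball $B$ centered at $\bar w$, define the *local duality gap*
$$\Gamma_R(\lambda)=-\inf_{w\in\Omega\cap B}\bigl(E(w)+\lambda R_u(w)\bigr)\ge0.$$
It vanishes exactly when $\bar w$ is weakly efficient on $\Omega\cap B$ for the vector Lagrangian $(F_i+\lambda R_u)_i$.

**Theorem 3** (Duality gap) *Let $0\le r<2$, and let $B$ be sufficiently small.*

*(i) For every problem, solution $\bar w$ and merit rule in Theorem 1 or Example 2,*
$$\Gamma_R(\lambda)\ge c\,\lambda^{-(\sigma-2)/(2-r)}\qquad\text{for all large }\lambda.$$

*(ii) Under the assumptions of Theorem 2, for almost every $p\in P$ and every local weakly efficient solution,*
$$\Gamma_{\Psi_r}(\lambda)\le C\,\lambda^{-(\sigma-2)/(2-r)}\qquad(\lambda>0).$$
*Here $\sigma=3$ is always allowed, and $\sigma\in(3,4]$ is allowed under $(\mathrm I_\sigma)$. Moreover, $\Gamma_{\Psi_2}(\lambda)=0$ for all large $\lambda$.*

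**Proof** For (i), the points $w(s)$ satisfy
$$E(w(s))+\lambda R_u(w(s))\le-s^{\sigma-2}\bigl(\tfrac12-C\lambda s^{2-r}\bigr).$$
Choose $s=(4C\lambda)^{-1/(2-r)}$. For large $\lambda$ we have $w(s)\in B$, and hence $\Gamma_R(\lambda)\ge\frac14s^{\sigma-2}$.

For (ii), Theorem 2 gives $E\ge-C\Psi_r^\theta$ on $\Omega\cap B$, with $\theta=\theta(r,\sigma)<1$. Therefore
$$\Gamma_{\Psi_r}(\lambda)\le\sup_{t\ge0}\,(Ct^\theta-\lambda t)=C'\lambda^{-\theta/(1-\theta)},$$
and $\theta/(1-\theta)=(\sigma-2)/(2-r)$. The last assertion is the $1$-exactness of $\Psi_2$. $\square$

**Remark 3** In Theorem 1, we have $k<0$ and $G=H=0$ at $w(s)$, and every convex combination of the objective increments is at most $E$. So the lower bound in (i) is unaffected by the choice of objective weights, nonnegative multipliers for $k$, or multipliers for $G$ and $H$.

A convexificator multiplier rule with normalized objective weights, together with $\partial^*$-convexity of its terms, would make $\bar w$ minimize such a Lagrangian. On the open sets of Theorem 1, these two properties therefore cannot both hold for any merit rule of order $r<2$.

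## 5 Conclusion

For merit rules of order $r$, the best exact penalty exponent that holds on a dense set of smooth problems in all dimensions is $1/(3-r)$. At solutions with inactive lower level constraints it is $2/(4-r)$. The Gadhi–Dempe function is optimal at order zero, where the worst local duality gap for generic semialgebraic problems is of order $\lambda^{-1/2}$. First-order information can improve this to $\lambda^{-1}$ but cannot close the gap. A finite multiplier closes it generically at $r=2$. We have not addressed the cost of evaluating $\Psi_2$.
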